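# Stable Limits for Particle Approximations of Time-Homogeneous Feynman-Kac Formulae with Heavy-Tailed Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle approximations of Feynman-Kac formulae are usually run with a population proportional to the time horizon, and under standard conditions the estimate is then asymptotically lognormal. This article identifies what happens instead when the principal eigenfunction has a regularly varying tail of index $\kappa\in(1,2)$ under the eigenmeasure. We assume a multiplicative drift condition, multiplicative ergodicity, and a logarithmic potential which is bounded below and is at least the logarithm of the principal eigenvalue outside a sublevel set of the drift function. We also assume that large values of the eigenfunction do not cluster along the twisted chain. With $N$ particles, the ratio of the estimate to its target then converges, in finite-dimensional distributions, to the stochastic exponential of a spectrally positive $\kappa$-stable process. The time scale is $N^{\kappa-1}$, up to a slowly varying factor. The result follows from an asymptotic formula for fractional moments which is uniform over all time horizons. The assumptions are verified for linear Gaussian models with positive definite quadratic potentials satisfying a strict Riccati inequality. In the scalar case every index $\kappa\in(1,2)$ occurs.

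## 1 Introduction

Let $M$ be a Markov kernel on a measurable space $\mathsf X$, let $U:\mathsf X\to\mathbb R$ be measurable, and put $Q(x,dy):=e^{U(x)}M(x,dy)$. With $Q_n$ the $n$-th iterate of $Q$, the associated Feynman-Kac formula is
$$\gamma_{n,x}(\varphi):=Q_n\varphi(x)=\mathbb E_x\Big[\exp\Big(\sum_{k=0}^{n-1}U(X_k)\Big)\varphi(X_n)\Big],$$
where $(X_k)$ has transition kernel $M$ and starts at $x$. The growth rate of $\gamma_{n,x}(1)$ is the cost in risk-sensitive control (Whittle, 1990) and the scaled cumulant generating function in large deviation theory. In both applications $U$ is often unbounded above.

Whiteley, Kantas and Jasra (2012) proved a linear-in-$n$ variance bound for particle approximations which allows such potentials. Their assumptions come in two layers. The first, following Kontoyiannis and Meyn (2005), gives a principal eigenvalue $\lambda$, an eigenfunction $h_0$ and an eigenmeasure $\mu_0$. The second is a stronger drift condition which controls second moments.

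We ask what the particle approximation does when only the first layer is available. The formula itself is then still well behaved, but $h_0$ need not be square integrable under $\mu_0$. We show that the tail of $h_0$ can change both the number of particles required and the limit law of the error.

### 1.1 Interacting Particle Systems

Start $N$ particles at $x$. Let $\zeta_k=(\zeta_k^1,\dots,\zeta_k^N)$ be generation $k$ and $\eta_k^N$ its empirical measure. Given the past, the particles of generation $k\ge1$ are independent with common law
$$\Phi_k:=\frac{\eta^N_{k-1}Q}{\eta^N_{k-1}Q(1)}.$$
Write $\mathbb P^N_x$ for the law of this system. The estimate of $\gamma_{n,x}(1)$ and its ratio to the true value are
$$\gamma^N_{n,x}(1):=\prod_{k=0}^{n-1}\eta_k^N(e^U),\qquad R_n^N:=\frac{\gamma^N_{n,x}(1)}{\gamma_{n,x}(1)}.$$
The estimate is unbiased, so $\mathbb E^N_x[R^N_n]=1$ (Del Moral, 2004).

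### 1.2 Standard Results on the Linear Time Scale

Cérou, Del Moral and Guyader (2011) bounded the variance of $R_n^N$ by a multiple of $n/N$, for $N$ at least proportional to $n$, under uniform mixing. Whiteley, Kantas and Jasra (2012) and Whiteley (2013) extended this to non-compact spaces.

The closest predecessor of our main theorem is due to Bérard, Del Moral and Doucet (2014). For bounded $U$ and a uniformly contracting semigroup, they proved that
$$\log R^N_{\lfloor tN\rfloor}\ \Longrightarrow\ \mathcal N(-t\sigma^2/2,\ t\sigma^2),\qquad \sigma^2:=\mu_0(h_0^2)-1.\tag{1.1}$$
Bias bounds of order $1/N$ for continuous-time particle systems appear in Rousset (2006) and Angeli, Grosskinsky and Johansen (2021). Caffarel, Del Moral and de Montella (2024) and Del Moral, Gerber and Jasra (2026) obtain time-uniform error bounds on non-compact spaces, for $U$ bounded above. None of these results describes the error when $\sigma^2=\infty$.

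### 1.3 Setting and Main Result

Our assumptions are stated in Section 2.2. Conditions (H1)–(H2) are multiplicative drift and multiplicative ergodicity. Condition (H3) is a lower bound on $U$, and (H4) excludes clusters of large values of $h_0$ along the twisted chain.

Suppose that these hold and that $\mu_0(h_0>t)$ is regularly varying with index $-\kappa$, where $1<\kappa<2$. Our main result, Theorem 3.2, is the convergence of finite-dimensional distributions
$$\big(R^N_{\lfloor tT_N\rfloor}\big)_{t\ge0}\ \Longrightarrow\ (\mathcal E_t)_{t\ge0},\qquad T_N:=\frac1{N\mu_0(h_0>N)},\tag{1.2}$$
where $\mathcal E$ is the stochastic exponential of a spectrally positive $\kappa$-stable process. A horizon $n$ therefore calls for $n^{1/(\kappa-1)+o(1)}$ particles. To our knowledge, (1.2) is the first limit theorem over growing horizons for these estimates in which the limit is not lognormal.

We deduce (1.2) from Theorem 3.1, which needs no regular variation. Under (H1)–(H4) it identifies the fractional moments of $R_n^N$ to leading exponential order, uniformly in $n$. Under (H1)–(H3) alone it determines the order of the longest usable horizon, provided that $h_0$ is not $\mu_0$-almost surely constant.

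The mechanism is that a particle at $y$ contributes about $h_0(y)/N$ to the eventual value of $R^N_n$. About once in $T_N$ steps this contribution is of order one, and the estimate jumps. For the rank-one kernel $Q=h_0\otimes\mu_0$ the generations are independent, and (1.2) is a classical statement about triangular arrays. In general an exceptional particle descends from exceptional ancestors. The tail of $\Phi_k$ can then be far from that of $\mu_0$ at exactly the steps that matter, and there may be no second moment with which to control the difference.

A similar mechanism is known for semi-pushed travelling waves. Birzu, Hallatschek and Korolev (2018) predicted anomalous powers of the population size there. Tourniaire (2021) and Foutel-Rodier, Schertzer and Tourniaire (2024) proved stable limits for branching Brownian motions, in which the population is not held fixed.

Our proof uses the size-biasing method of Lyons, Pemantle and Peres (1995), in the form developed for particle systems by Andrieu, Doucet and Holenstein (2010) and Whiteley and Lee (2014). Conditioning on the distinguished trajectory is also used by Andrieu, Lee and Vihola (2018). We combine these tools with an exact formula for moment increments and with bounded subsolutions which rule out downward fluctuations.

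Section 2 gives the assumptions and their consequences for the twisted chain. Section 3 states the main results and reduces them to a one-step estimate. Section 4 treats examples. The supporting proofs are in Appendices A and B.

## 2 Multiplicative Ergodicity

### 2.1 Notations and Conventions

For $V:\mathsf X\to[1,\infty)$ write $v:=e^V$ and $\|\varphi\|_v:=\sup|\varphi|/v$. The letters $c,C$ denote positive finite constants which may change from line to line. They may depend on the model and on the moment order $s$, but not on $N$, on time indices or on the initial configuration.

Throughout, $N$ is sufficiently large, $o(\cdot)$ refers to $N\to\infty$, and $\varepsilon_N$ denotes a deterministic sequence tending to zero. We put
$$m:=\lceil(\log N)^2\rceil.$$
A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. In particular $e^{-cm}$ and $e^{Cm-N^{1/5}}$ are negligible.

### 2.2 Assumptions

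**(H1)** There are $V:\mathsf X\to[1,\infty)$, $\delta\in(0,1)$ and $b<\infty$ such that $Qv\le b\,v^{1-\delta}$.

**(H2)** There are $\lambda>0$, a probability measure $\mu_0$ with $\mu_0(v)<\infty$, and a function $h_0$ with $\|h_0\|_v<\infty$ and $\inf_{\{V\le d\}}h_0>0$ for every $d$, such that $Qh_0=\lambda h_0$, $\mu_0Q=\lambda\mu_0$ and $\mu_0(h_0)=1$. For some $B_0,B_1>0$, all $n\ge1$ and all $\varphi$ with $\|\varphi\|_v<\infty$,
$$|\lambda^{-n}Q_n\varphi-h_0\,\mu_0(\varphi)|\le B_0e^{-B_1n}\|\varphi\|_v\,v.\tag{2.1}$$

**(H3)** $\inf U>-\infty$, and $U\ge\log\lambda$ on $\{V>d\}$ for some $d$.

The twisted kernel and its invariant law are
$$\check P(x,dy):=\frac{Q(x,dy)h_0(y)}{\lambda h_0(x)},\qquad \check\pi(dx):=h_0(x)\mu_0(dx).$$
Let $\check{\mathbb P}$ be the law of the stationary chain $(\check X_k)_{k\in\mathbb Z}$ with kernel $\check P$. Define
$$g_N:=\min(1,h_0/N),\qquad \psi_N:=\check\pi(g_N).$$
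Note that $N\psi_N$ increases to $\mu_0(h_0^2)\in[1,\infty]$.

**(H4)** For every $k\ge1$, $\ \check{\mathbb E}[g_N(\check X_0)g_N(\check X_k)]=o(\psi_N)$.

**Remark 2.1.**

- Conditions (H1)–(H2) follow from the first four hypotheses of Whiteley, Kantas and Jasra (2012), by their Theorem 2.2 and Lemma A.1. Those hypotheses are irreducibility and aperiodicity, multiplicative drift with small sublevel sets, $U^+\le CV$, and a local upper bound on the transition probabilities. Their fifth hypothesis is not used here.
- Condition (H3) holds if $U$ is bounded below and tends to infinity with $V$. In the opposite case, where $U\le\log\lambda$ on some $\{V>d\}$, heavy tails cannot occur. Indeed $f:=\min(h_0,\sup_{\{V\le d\}}h_0)$ then satisfies $Qf\le\lambda f$, so (2.1) gives $h_0\le f/\mu_0(f)$.
- Condition (H4) is analogous to condition $D'$ of extreme value theory (Leadbetter, Lindgren and Rootzén, 1983).

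### 2.3 Results

Subtracting $\log\lambda$ from $U$ changes neither the particle system nor $R^N_n$. In all lemmas and proofs outside Section 4 we therefore take $\lambda=1$. We abbreviate $h:=h_0$, $g:=g_N$, $\psi:=\psi_N$ and $\check v:=v/h$.

**Lemma 2.1.** *Assume (H1)–(H3). For all $k\ge0$:*

*(a) $c\le h\le Cv^{1-\delta}$ and $Q_k1\le Ch$;*

*(b) $c/N\le g\le CN^{-\delta}\check v$, and $c/N\le\psi\le CN^{-\delta}$;*

*(c) $\check P_k\check v\le C\check v^{(1-\delta)^k}$, and $|\check P_k\varphi-\check\pi(\varphi)|\le Ce^{-B_1k}\check v$ whenever $|\varphi|\le1$.*

The next lemma shows that, even without (H4), the drift condition confines clusters to boundedly many lags.

**Lemma 2.2.** *Assume (H1)–(H3). There is an integer $L\ge1$ for which (a) and (b) hold.*

*(a) $\sum_{k=L+1}^m\check{\mathbb E}[g(\check X_0)g(\check X_k)]=o(\psi)$. Under (H4) the sum may start at $k=1$.*

*(b) $\check{\mathbb E}\big[g(\check X_0);\ h(\check X_{-k})\le N\text{ for }1\le k\le L\big]\ge c\psi$.*

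*(c) Condition (H4) holds if $\mu_0(h^2)<\infty$. It also holds if, for each $k\ge1$,*
$$\check{\mathbb P}\big(h(\check X_0)>t,\ h(\check X_k)>t\big)=o\big(\check\pi(h>t)\big)\quad\text{as }t\to\infty.\tag{2.2}$$

## 3 Fractional Moments and Stable Limits

### 3.1 Fractional Moments

Put $f_s(y):=(1+y)^s-1-sy$ and
$$\ell_N(s):=N\mu_0\Big[f_s\Big(\frac{h_0-1}{N}\Big)\Big].$$
For $s<1$ and $y\ge-1/2$ we have $|f_s(y)|\le C\min(y^2,|y|)$. Hence $|\ell_N(s)|\le C\psi_N$.

**Theorem 3.1.** *Assume (H1)–(H3). Fix $s\in[-\delta,1)\setminus\{0\}$ and $K<\infty$. The following hold for all large $N$, all $n\ge1$ and all $x$ with $v(x)\le K$, where $\varepsilon_N,c,C$ may depend on $s$ and $K$.*

*(i) Under (H4),*
$$\big|\log\mathbb E^N_x[(R^N_n)^s]-n\,\ell_N(s)\big|\le\varepsilon_N(1+n\psi_N).$$

*(ii) If $\mu_0(h_0^2)=\infty$, then with or without (H4),*
$$c\,n\psi_N-\varepsilon_N\le\frac{\log\mathbb E^N_x[(R^N_n)^s]}{s(s-1)}\le C\,n\psi_N+\varepsilon_N.$$

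If $\mu_0(h_0^2)<\infty$, then (H4) is automatic and dominated convergence gives $N\ell_N(s)\to s(s-1)\sigma^2/2$. Part (i) then reproduces (1.1) in the present setting.

**Corollary 3.1.** *Assume (H1)–(H3), and that $h_0$ is not $\mu_0$-almost surely constant. Fix $x$ and let $n=n_N$ be any sequence. Then $R^N_n\to1$ in probability if and only if $n\psi_N\to0$, and $R^N_n\to0$ in probability if and only if $n\psi_N\to\infty$.*

### 3.2 Stable Limits

For $\kappa\in(1,2)$, let $\mathcal S$ be the mean-zero Lévy process with no Gaussian part and with Lévy measure $\kappa y^{-1-\kappa}dy$ on $(0,\infty)$. Let $\mathcal E$ solve $d\mathcal E_t=\mathcal E_{t-}\,d\mathcal S_t$ with $\mathcal E_0=1$. Then $\log\mathcal E$ is a Lévy process, and $\mathbb E[\mathcal E_t^s]=e^{t\Lambda(s)}$ for $s<\kappa$, where
$$\Lambda(s):=\int_0^\infty f_s(y)\,\kappa y^{-1-\kappa}dy=s(s-1)\frac{\Gamma(2-\kappa)\Gamma(\kappa-s)}{(\kappa-1)\Gamma(2-s)}.\tag{3.1}$$
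The last equality follows from two integrations by parts and a beta integral. For $t>0$, the moments of $\mathcal E_t$ of order $\kappa$ and above are infinite.

**Theorem 3.2.** *Assume (H1)–(H4), and that $\mu_0(h_0>t)$ is regularly varying with index $-\kappa$, where $1<\kappa<2$. Put $T_N:=1/(N\mu_0(h_0>N))$. For every $x$, the finite-dimensional distributions of $(R^N_{\lfloor tT_N\rfloor})_{t\ge0}$ under $\mathbb P_x^N$ converge to those of $(\mathcal E_t)_{t\ge0}$.*

Since Theorem 3.1 is uniform in $n$, we may also let $n\to\infty$ first.

**Corollary 3.2.** *Under the assumptions of Theorem 3.2, fix $x$. There is $\varepsilon_N\to0$ such that, for all large $N$, $\mathbb P^N_x$-almost surely,*
$$\limsup_{n\to\infty}\Big|T_N\Big(\log\lambda-\frac1n\log\gamma^N_{n,x}(1)\Big)-\frac{\pi}{\sin(\pi(\kappa-1))}\Big|\le\varepsilon_N.$$

### 3.3 Construction of the Proof

We allow any initial configuration $\zeta\in\mathsf X^N$. Write $\mathbb P_\zeta$ for the resulting law, $(\mathcal F_k)$ for the natural filtration, and $\eta:=\eta_0^N$. Put
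$$Z_k:=\prod_{j<k}\eta^N_j(e^U),\qquad\gamma^N_k:=Z_k\eta^N_k,\qquad W_k:=\gamma^N_k(h),\qquad\mathcal V_k:=\eta^N_k(v).$$
Then $\Phi_k=\gamma^N_{k-1}Q/Z_k$ and $\mathbb E_\zeta[\gamma^N_k(f)\mid\mathcal F_{k-1}]=\gamma^N_{k-1}Qf$. In particular $W$ is a martingale. By (H3) and Lemma 2.1(a),
$$cZ_{k-1}\le Z_k=\gamma^N_{k-1}Q(1)\le CW_{k-1}.\tag{3.2}$$

The next three statements assume (H1)–(H3) and are proved in Appendix B. The first says that the population remains tight when its law is weighted by $Z_k^s$.

**Lemma 3.1.** *For $s\in[-\delta,1)$ and all $k$ and $\zeta$, $\ \mathbb E_\zeta[Z_k^s\mathcal V_k]\le C\eta(v)\,\mathbb E_\zeta[Z_k^s]$.*

From now on $s\in[-\delta,1)\setminus\{0\}$ is fixed. The second statement controls short time intervals.

**Lemma 3.2.** *For $f\in\{1,h\}$, $0\le k\le m$ and all $\zeta$, we have $\eta Q_kf\ge c$ and*
$$\mathbb E_\zeta\big|\gamma^N_k(f)^s-(\eta Q_kf)^s\big|\le\varepsilon_N\,\eta(v).$$

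The third is the key estimate. It evaluates one increment of the moment after $m$ steps of relaxation.

**Proposition 3.1.** *Let $\Delta(\zeta):=\mathbb E_\zeta[W_m^s-W_{m-1}^s]$, and fix $K<\infty$.*

*(a) For all $\zeta$, $\ 0\le\Delta(\zeta)/(s(s-1))\le C\psi\,\eta(v)^{1-\delta}+N^{-2}\eta(v)$.*

*(b) Under (H4), $\Delta(\zeta)=\eta(h)^s\ell_N(s)+o(\psi)$, uniformly over $\eta(v)\le K$.*

*(c) If $\mu_0(h^2)=\infty$, there is $c_K>0$ such that $|\Delta(\zeta)|\ge c_K\psi$ whenever $\eta(v)\le K$.*

**Proof of Theorem 3.1.** We prove the theorem for every initial configuration with $\eta(v)\le K$, with $R_n^N=Z_n/\eta Q_n1$. Constants may now depend on $K$.

Let $a_k:=\mathbb E_\zeta[W_k^s]$ and $z_k:=\mathbb E_\zeta[Z_k^s]$. By Lemma 3.1, $\mathcal V_k$ has bounded mean under the probability measure proportional to $Z_k^s\mathbb P_\zeta$. Since $cZ_k\le W_k\le CZ_k\mathcal V_k$, it follows that
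$$cz_k\le a_k\le Cz_k,\qquad \mathbb E_\zeta[Z_k^s\mathcal V_k]\le Ca_k.\tag{3.3}$$

Given $\mathcal F_j$, the sequence $(\gamma^N_{j+k}/Z_j)_{k\ge0}$ is that of the system started from $\zeta_j$. Lemma 3.2, (2.1) and (3.3) therefore give, uniformly in $j\ge0$ and $k\le m$,
$$a_{j+k}=(1+o(1))a_j,\qquad z_{j+m}=(1+o(1))a_j.\tag{3.4}$$
The Markov property also gives
$$a_{j+m}-a_{j+m-1}=\mathbb E_\zeta[Z_j^s\Delta(\zeta_j)].\tag{3.5}$$

Assume (H4), and fix a large $K'$. For configurations with $\eta(v)\le K'$, apply Proposition 3.1(b). For the others, part (a) and the bound $\eta(h)^s\le C\eta(v)^{1-\delta}$ give
$$|\Delta(\zeta)-\eta(h)^s\ell_N(s)|\le\big(C(K')^{-\delta}+o(1)\big)\psi\,\eta(v).$$
As $K'$ is arbitrary, the left side is at most $\varepsilon_N\psi\,\eta(v)$ for every configuration. By (3.3), the right side of (3.5) is thus $(\ell_N(s)+o(\psi))a_j$. Then (3.4) yields
$$a_k/a_{k-1}=1+\ell_N(s)+o(\psi),\quad\text{uniformly in }k\ge m.$$
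Take logarithms and sum. Using (3.4) again, together with $m\psi\to0$, we obtain
$$\log z_n=s\log\eta(h)+n\ell_N(s)+o(1+n\psi),\quad\text{uniformly in }n\ge m.\tag{3.6}$$
For these $n$ we have $\eta Q_n1=\eta(h)+o(1)$, which proves (i). For $n<m$, both parts of the theorem follow directly from Lemma 3.2.

For (ii), Proposition 3.1(a) and (3.3) bound the modulus of (3.5) by $C\psi a_j$. For a lower bound, note that $\Delta$ has constant sign, and restrict the expectation to $\{\mathcal V_j\le K'\}$. For large $K'$ this event has probability at least $1/2$ under the weighted measure, so part (c) gives the lower bound $c\psi a_j$. Hence $\log(a_k/a_{k-1})/(s(s-1))$ lies in $[c\psi,C\psi]$ for $k\ge m$. Sum as before. ∎

**Proof of Corollary 3.1.** If $\mu_0(h^2)=\infty$, use Theorem 3.1(ii) with $s=1/2$. Otherwise use part (i), noting that $\ell_N(1/2)\sim-\sigma^2/(8N)$ with $\sigma^2>0$. In both cases
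$$cn\psi-o(1)\le-\log\mathbb E^N_x\sqrt{R^N_n}\le Cn\psi+o(1).$$
Since $\mathbb E^N_xR_n^N=1$, the variables $\sqrt{R_n^N}$ are uniformly integrable and $\mathbb E^N_x(\sqrt{R^N_n}-1)^2=2(1-\mathbb E^N_x\sqrt{R^N_n})$. Both equivalences follow. ∎

**Proof of Theorem 3.2.** The set $\{h\le1\}$ contributes $O(T_N/N)=o(1)$ to $T_N\ell_N(s)$. Hence
$$T_N\ell_N(s)=\int_0^\infty f_s'(y)\frac{\mu_0(h>1+Ny)}{\mu_0(h>N)}\,dy+o(1).$$
Here $|f_s'(y)|\le C\min(y,1)$, and the ratio tends to $y^{-\kappa}$. For fixed $t_0$, the range $y\le t_0/N$ contributes $o(1)$. On the remaining range, Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) provide an integrable majorant. Therefore
$$T_N\ell_N(s)\to\Lambda(s).\tag{3.7}$$
The same argument gives $T_N\psi\to\kappa/((\kappa-1)(2-\kappa))$. Also $T_N/m\to\infty$.

Suppose that $n/T_N\to t>0$. By (3.6) and (3.7), $\mathbb E_\zeta[(Z_n/\eta(h))^s]\to e^{t\Lambda(s)}$ for $|s|\le\delta$. The continuity theorem for moment generating functions gives $Z_n/\eta(h)\Rightarrow\mathcal E_t$, along any sequence of initial configurations with $\eta(v)$ bounded.

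Now let $0=t_0<t_1<\dots<t_p$ and $n_i:=\lfloor t_iT_N\rfloor$. Lemma 3.1 with $s=0$ shows that the variables $\mathcal V_k$ are tight, uniformly in $k$ and $N$. By the Markov property, the conditional law of $Z_{n_{i+1}}/W_{n_i}$ given $\mathcal F_{n_i}$ thus converges in probability to the law of $\mathcal E_{t_{i+1}-t_i}$.

Lemma 3.2, applied from time $n_i-m$, and (2.1) give $W_{n_i}/Z_{n_i}\to1$ in probability for $i\ge1$. Finally, $W_0=h(x)=\lim_nQ_n1(x)$. The successive ratios $R^N_{n_{i+1}}/R^N_{n_i}$ therefore converge jointly to independent variables with the required laws. ∎

**Proof of Corollary 3.2.** Fix $s\in(0,\delta]$. Apply Markov's inequality with Theorem 3.1(i) at $s$ and $-s$, and then the Borel–Cantelli lemma. Almost surely, all limit points of $n^{-1}\log R_n^N$ lie in
$$\Big[-\frac{\ell_N(-s)+\varepsilon_N\psi}{s},\ \frac{\ell_N(s)+\varepsilon_N\psi}{s}\Big].$$
Multiply by $T_N$, use (3.7), and then let $s\downarrow0$. By (3.1), both endpoints tend to
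$$\Lambda'(0)=-\Gamma(2-\kappa)\Gamma(\kappa-1)=-\frac{\pi}{\sin(\pi(\kappa-1))}.$$
Since $n^{-1}\log\gamma_{n,x}(1)\to\log\lambda$, the claim follows. ∎

## 4 Examples

### 4.1 Linear Gaussian Dynamics with a Quadratic Potential

On a Euclidean space let
$$M(x,\cdot)=\mathcal N(Ax,I),\qquad U(x)=\tfrac12x^\top\Theta x,\qquad\Theta\succ0.$$
For $0\preceq\Pi\prec I$, put $\mathcal R(\Pi):=\Theta+A^\top\Pi(I-\Pi)^{-1}A$. Gaussian integration shows that $Q$ maps $e^{x^\top\Pi x/2}$ to $\det(I-\Pi)^{-1/2}e^{x^\top\mathcal R(\Pi)x/2}$.

**Lemma 4.1.** *Suppose that $\mathcal R(\Pi)\prec\Pi$ for some $0\prec\Pi\prec I$. Then (H1)–(H4) hold. Moreover $h_0(x)\propto e^{x^\top Px/2}$ and $\mu_0=\mathcal N(0,\Sigma)$, where $P=\lim_n\mathcal R^n(0)$ and $\Sigma$ is the limit of*
$$\Sigma_1=I,\qquad\Sigma_{n+1}=I+A(\Sigma_n^{-1}-\Theta)^{-1}A^\top.$$
*Let $1/\kappa$ be the largest eigenvalue of $P\Sigma$, and $r$ its multiplicity. Then $\kappa>1$ and*
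$$\mu_0(h_0>t)\sim c\,t^{-\kappa}(\log t)^{r/2-1}.$$

**Proof.** Condition (H1) holds with $V(x)=1+\frac12x^\top\Pi x$. The sublevel sets are compact, $Q$ has a continuous positive density, and $U\le CV$. Thus (H2) holds by Remark 2.1. Condition (H3) holds because $U\ge0$ and $U\to\infty$.

We have $Q_n1(x)\propto e^{x^\top\mathcal R^n(0)x/2}$ and $Q_n(0,\cdot)\propto\mathcal N(0,\Sigma_n)$. So (2.1) identifies $h_0$ and $\mu_0$, with $P\succeq\Theta$ and $\Sigma\succeq I$. Under $\mu_0$, the form $x^\top Px$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $P\Sigma$. The stated tail is the classical one for such sums (Zolotarev, 1961), and $\mu_0(h_0)<\infty$ forces $\kappa>1$.

It remains to check (2.2). The twisted chain is a Gaussian autoregression with non-degenerate noise. So with $Y_j:=P^{1/2}\check X_j$, the pair $(Y_0,Y_k)$ is centred, Gaussian and non-degenerate. Let $\rho$ and $\rho'$ be the largest eigenvalues of the covariances of $Y_0$ and $(Y_0,Y_k)$. For a unit vector $(a,a')$,
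$$\operatorname{Var}(a^\top Y_0+a'^\top Y_k)+\operatorname{Var}(a^\top Y_0-a'^\top Y_k)\le2\rho.$$
The second variance is positive, so $\rho'<2\rho$. As $u\to\infty$,
$$\check{\mathbb P}(|Y_0|^2+|Y_k|^2>2u)=e^{-(1+o(1))u/\rho'},\qquad\check{\mathbb P}(|Y_0|^2>u)=e^{-(1+o(1))u/(2\rho)}.$$
The first probability is of smaller order than the second, which gives (2.2). ∎

When $\kappa<2$, Theorem 3.2 therefore applies with $T_N\sim c\,N^{\kappa-1}(\log N)^{1-r/2}$.

### 4.2 Scalar Autoregression

Take $A=\alpha\in(0,1)$ and $\Theta=\theta>0$. The hypothesis of Lemma 4.1 is then $\theta<\theta_c:=(1-\alpha)^2$. The number $P$ is the smaller root of $z^2-(1+\theta-\alpha^2)z+\theta$, and $\Sigma=P/\theta$. Thus $\kappa=\theta/P^2$, or equivalently
$$\sqrt\kappa+\frac1{\sqrt\kappa}=\frac{1+\theta-\alpha^2}{\sqrt\theta},\qquad\kappa>1.$$
As $\theta$ increases from $0$ to $\theta_c$, the index $\kappa$ decreases from $\infty$ to $1$. It equals $2$ at
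$$\theta_*:=\tfrac18\big(3-\sqrt{1+8\alpha^2}\big)^2\in(\theta_c/2,\ \theta_c).$$

The variance breaks down before $\theta_*$. Keeping only diagonal terms in the product of two empirical averages gives
$$\mathbb E_\zeta[Z_k\gamma^N_k(f)\mid\mathcal F_{k-1}]\ge N^{-1}Z_{k-1}\gamma^N_{k-1}(e^UQf),\qquad f\ge0.$$
By iteration, $\mathbb E^N_x[\gamma^N_{n,x}(1)^2]\ge N^{-n}\mathbb E_x[\exp(\theta\sum_{k<n}X_k^2)]$. If $2\theta>\theta_c$, the map $\Pi\mapsto2\theta+\alpha^2\Pi/(1-\Pi)$ increases each $\Pi\in[0,1)$ by at least $2\theta-\theta_c$. Its iterates reach $[1,\infty)$, so the last expectation is infinite for large $n$.

Above $\theta_c/2$ there are consequently two regimes.

- For $\theta_c/2<\theta<\theta_*$, the variance is infinite for every $N$ once $n$ is large. Nevertheless $N$ proportional to $n$ is the correct scaling, and (1.1) holds.
- For $\theta_*<\theta<\theta_c$, any population proportional to $n$ gives $R^N_n\to0$ in probability. The correct scaling is $N\asymp(n/\sqrt{\log n})^{1/(\kappa-1)}$, and the limit is (1.2).

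For example, $\alpha=2/5$ and $\theta=49/150$ give $P=7/15$ and $\kappa=3/2$. A horizon $n$ then requires order $n^2/\log n$ particles. The long-run estimate of $\log\lambda$ is too small by an amount of order $(N\log N)^{-1/2}$.

## 5 Summary

Under (H1)–(H4), the fractional moments of the particle estimate are governed, at all horizons, by the law of the principal eigenfunction under the eigenmeasure. A regularly varying tail of index $\kappa\in(1,2)$ replaces the linear time scale by $N^{\kappa-1+o(1)}$, and the lognormal limit by the stochastic exponential of a stable process.

Without (H4) we have found the time scale but not the limit law. Other open cases are the critical value $\theta=\theta_c$ in Section 4.2, time-inhomogeneous models, and other resampling schemes.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** (a) We have $h=Qh\le\|h\|_vQv\le Cv^{1-\delta}$.

The lower bound is a subsolution argument; compare Del Moral, Gerber and Jasra (2026, Remark 3.3). Take $d$ as in (H3), with $\{V\le d\}$ non-empty. Put $c_0:=\inf_{\{V\le d\}}h$ and $f:=\max(h,c_0)$. On $\{V\le d\}$ we have $Qf\ge h=f$. Elsewhere $Qf\ge\max(h,c_0e^U)\ge f$. Hence $c_0\le f\le\lim_nQ_nf=\mu_0(f)h$. It follows also that $Q_k1\le CQ_kh=Ch$.

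(b) By (a), $g\ge c/N$ and $h^{1+\delta}\le Cv$. Thus $g\le(h/N)^\delta\le CN^{-\delta}\check v$. Integrate, using $\check\pi(\check v)=\mu_0(v)<\infty$.

(c) Since $\check v\le Cv$, we have $\check P\check v=Qv/h\le b\,\check v\,v^{-\delta}\le C\check v^{1-\delta}$, where we may take $C\ge1$. Iteration with Jensen's inequality gives $\check P_k\check v\le C^{1/\delta}\check v^{(1-\delta)^k}$. The second bound is (2.1) applied to $h\varphi$. ∎

**Proof of Lemma 2.2.** (a) Choose $L$ with $2(1-\delta)^L\le\delta/2$. For $k>L$, Lemma 2.1 gives $\check P_kg\le CN^{-\delta/2}$ on $\{\check v\le N^2\}$. Also $\check\pi(\check v>N^2)\le CN^{-2}\le C\psi/N$. Each term of the sum is therefore at most $CN^{-\delta/2}\psi$, and $mN^{-\delta/2}\to0$. Condition (H4) covers the first $L$ terms.

(b) Denote the expectation by $p$, and call $j$ an exceedance if $h(\check X_j)>N$. At an exceedance $g=1$. So the probability that a given time is an exceedance, while the preceding $L$ times are not, is at most $p$. Split $\psi=\check{\mathbb E}[g(\check X_0)]$ over three cases.

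- There is no exceedance in $[-L,-1]$. This contributes $p$.
- There is an exceedance in $[-2L,-L-1]$. This contributes $o(\psi)$, by (a).
- Neither holds. Then the first exceedance in $[-2L,-1]$ lies in $[-L,-1]$ and follows $L$ non-exceedances. This contributes at most $Lp$.

Thus $\psi\le(L+1)p+o(\psi)$.

(c) If $\check\pi(h)=\mu_0(h^2)<\infty$, dominated convergence gives
$$N\check{\mathbb E}[g(\check X_0)g(\check X_k)]\le\check{\mathbb E}[h(\check X_0)g(\check X_k)]\to0,$$
which suffices because $N\psi\ge c$. Otherwise $N\psi=\int_0^N\check\pi(h>t)\,dt\to\infty$, while
$$N\check{\mathbb E}[g(\check X_0)g(\check X_k)]\le\int_0^N\check{\mathbb P}\big(h(\check X_0)>t,\ h(\check X_k)>t\big)\,dt.$$
Under (2.2) the last integral is $o(N\psi)$. ∎

## Appendix B. Proofs and Auxiliary Results for Section 3

Conditions (H1)–(H3) are in force throughout.

**Proof of Lemma 3.1.** Let $z_k:=\mathbb E_\zeta[Z_k^s]$ and $r_k:=\mathbb E_\zeta[Z_k^s\mathcal V_k]/z_k\ge1$. By (3.2), (H1) and Jensen's inequality,
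$$\mathbb E_\zeta[Z_{k+1}^s\mathcal V_{k+1}]=\mathbb E_\zeta[Z_{k+1}^{s-1}Z_k\,\eta^N_k(Qv)]\le C\,\mathbb E_\zeta[Z_k^s\mathcal V_k^{1-\delta}]\le Cz_kr_k^{1-\delta}.$$
If $s\ge0$, then $z_{k+1}\ge cz_k$. If $s<0$, use $\eta^N_k(e^U)\le\eta_k^N(Qv)\le b\,\mathcal V_k^{1-\delta}$ and Jensen's inequality to get $z_{k+1}\ge cz_kr_k^{-\delta(1-\delta)}$. In both cases $r_{k+1}\le Cr_k^{1-\delta^2}$. Hence $\sup_kr_k\le Cr_0=C\eta(v)$. ∎

We next define the size-biased law $\tilde{\mathbb P}_\zeta$. Draw $\check X_0$ from $h(x)\eta(dx)/\eta(h)$ and run a chain $(\check X_k)$ with kernel $\check P$, called the spine. Given the whole spine, start from $\zeta_0=\zeta$. For $k\ge1$, set $\zeta^1_k:=\check X_k$ and draw $\zeta_k^2,\dots,\zeta_k^N$ independently from $\Phi_k$. The following identity is standard, and we include its proof for completeness.

**Lemma B.1.** *For $k\ge1$ and any non-negative measurable function $\Xi$ of $(\eta^N_0,\dots,\eta^N_{k-1},\zeta_k)$,*
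$$\mathbb E_\zeta[Z_kh(\zeta_k^1)\,\Xi]=\eta(h)\,\tilde{\mathbb E}_\zeta[\Xi].$$

**Proof.** Let $J(x)$ be the integral of $\Xi$ over $\zeta_k$ with respect to $\check P(x,\cdot)\otimes\Phi_k^{\otimes(N-1)}$. It also depends on $\eta_0^N,\dots,\eta_{k-1}^N$. Since
$$Z_k\Phi_k(dy)h(y)=\int\gamma^N_{k-1}(dx)h(x)\check P(x,dy),$$
the left side of the claim equals $\mathbb E_\zeta[\gamma^N_{k-1}(hJ)]$. For $k=1$ this is the result. For $k\ge2$, exchangeability turns it into $\mathbb E_\zeta[Z_{k-1}h(\zeta^1_{k-1})J(\zeta^1_{k-1})]$, and induction completes the proof. ∎

Put $\gamma_k':=N^{-1}Z_k\sum_{i\ge2}\delta_{\zeta_k^i}$, so that $\gamma_k'\le\gamma_k^N$. Let $\mathcal G$ be the $\sigma$-field generated by $\eta_0^N,\dots,\eta^N_{m-1}$ and $\zeta_m^2,\dots,\zeta_m^N$.

**Lemma B.2.** *There are $c_1>0$ and $\varepsilon_N\to0$ with the following property. Let $\Omega_0\in\mathcal G$ be the event that, for $f\in\{1,h\}$ and $0\le k<m$,*
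$$\gamma^N_k(f)\ge\max\{\eta Q_kf-\varepsilon_N\eta(v),\ c_1\},$$
*and that the same bound holds for $k=m$ with $\gamma'_m$ in place of $\gamma_m^N$. Then $\mathbb P_\zeta(\Omega_0^c)+\tilde{\mathbb P}_\zeta(\Omega_0^c)\le e^{-N^{1/5}}$ for every $\zeta$.*

**Proof.** Choose $d$ such that $U\ge0$ and $Qv\le v$ on $\{V>d\}$. Choose $c_2>0$ such that, for $f\in\{1,h\}$, we have $f\ge c_2$ everywhere and $Q_jf\ge c_2$ on $\{V\le d\}$ for all $j$. For $f=1$ this is possible by (2.1) when $j$ is large, and by $Q_j1\ge e^{j\inf U}$ otherwise.

With $\epsilon:=N^{-\delta/4}$, define
$$\phi_j:=\max(Q_jf-\epsilon v,\ c_2).$$
Then $\phi_0\le f$. Since $Q_jf\le Cv^{1-\delta}$, we also have $c_2\le\phi_j\le C\epsilon^{-1/\delta}=CN^{1/4}$.

These bounded functions are almost subsolutions. On $\{V>d\}$,
$$Q\phi_j\ge\max(Q_{j+1}f-\epsilon Qv,\ c_2e^U)\ge\phi_{j+1}.$$
On $\{V\le d\}$, where $Qv$ is bounded and $Q_{j+1}f\ge c_2$,
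$$Q\phi_j\ge Q_{j+1}f-C\epsilon\ge(1-C\epsilon)Q_{j+1}f\ge(1-C\epsilon)\phi_{j+1}.$$

Under either law, $\zeta_k^2,\dots,\zeta_k^N$ are conditionally independent with law $\Phi_k$. By Hoeffding's inequality, their average of $\phi_j$ is at least $(1-N^{-1/8})\Phi_k(\phi_j)$, except with probability $e^{-cN^{1/4}}$. Take a union bound over $j,k\le m$ and both choices of $f$. Outside an event of the stated probability,
$$\gamma_k'(\phi_j)\ge(1-CN^{-\delta/8})\,\gamma^N_{k-1}(\phi_{j+1})$$
for all these indices with $k\ge1$. Iterating, and using $mN^{-\delta/8}\to0$, we obtain
$$\gamma_k'(f)\ge(1-o(1))\,\eta(\phi_k)\ge(1-o(1))\max\{\eta Q_kf-\epsilon\eta(v),\ c_2\}.$$
Since $\eta Q_kf\le C\eta(v)$, this proves the lemma with $c_1=c_2/2$. The case $k=0$ is immediate. ∎

**Proof of Lemma 3.2.** Put $\xi:=\gamma_k^N(f)$ and $t:=\mathbb E_\zeta\xi=\eta Q_kf$. Lemma B.2 gives $t\ge c_1/2$ and
$$\mathbb E_\zeta|\xi-t|=2\mathbb E_\zeta(t-\xi)^+\le2\varepsilon_N\eta(v)+2t\,\mathbb P_\zeta(\Omega_0^c).$$
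The right side is $o(1)\eta(v)$, because $t\le C\eta(v)$. If $0<s<1$, use $|\xi^s-t^s|\le t^{s-1}|\xi-t|$. If $s<0$, use $|\xi^s-t^s|\le C|\xi-t|$ on $\Omega_0$. On $\Omega_0^c$ the difference is at most $e^{Cm}$ by (3.2), so its contribution is negligible. ∎

**Proof of Proposition 3.1.** Let $F(u):=u^s$, and write $F[\cdot,\cdot]$ and $F[\cdot,\cdot,\cdot]$ for its divided differences. The Hermite–Genocchi formula reads
$$F[u_0,u_1,u_2]=s(s-1)\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}\big((1-t_1-t_2)u_0+t_1u_1+t_2u_2\big)^{s-2}dt_1dt_2.\tag{B.1}$$
If all three arguments are at least $r>0$, then
$$|F[u_0,u_1,u_2]|\le\frac{Cr^{s-1}}{\max_iu_i}.\tag{B.2}$$
To see this, order the arguments as $u_0\le u_1\le u_2$. If $u_2\le2u_0$, use (B.1). Otherwise use $F[u_0,u_1,u_2]=(F[u_1,u_2]-F[u_0,u_1])/(u_2-u_0)$ and the bound $|F'|\le|s|r^{s-1}$ on $[r,\infty)$.

*Step 1: an exact formula.* Put
$$\omega:=\eta(h),\qquad w:=W_{m-1},\qquad w':=\gamma_m'(h)+w/N,\qquad Y:=Z_mh(\zeta_m^1).$$
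The variables $w,w',Z_m$ are $\mathcal G$-measurable. Also $\mathbb E_\zeta[Y\mid\mathcal G]=w$ and $W_m=w'+(Y-w)/N$. By (3.2), $w,w',W_m\ge e^{-Cm}$, which ensures integrability below.

Exchangeability of generation $m$ gives
$$\Delta=\mathbb E_\zeta\big[(W_m-w)F[w,W_m]\big]=\mathbb E_\zeta\big[(Y-w)F[w,W_m]\big].$$
Subtracting $\mathbb E_\zeta[(Y-w)F[w,w']]=0$, we obtain
$$\Delta=\mathbb E_\zeta[G],\qquad G:=\frac{(Y-w)^2}{N}\,F[w,w',W_m].\tag{B.3}$$
By (B.1), $G/(s(s-1))\ge0$.

*Step 2: proof of (a).* Let $D:=\gamma^N_{m-1}Q(hg)=\mathbb E_\zeta[Yg(\zeta_m^1)\mid\mathcal G]$. By Lemma B.1, for every $\mathcal G$-measurable $\Xi\ge0$,
$$\mathbb E_\zeta[D\,\Xi]=\omega\,\tilde{\mathbb E}_\zeta[g(\check X_m)\,\Xi].\tag{B.4}$$
We have $W_m\ge Y/N$, and $Y/w\le Ch(\zeta_m^1)$ by (3.2). Thus
$$\frac{(Y-w)^2}{N\max(w,W_m)}\le\frac wN+Y\min\Big(\frac Y{Nw},1\Big)\le\frac wN+CYg(\zeta_m^1).$$
Moreover $w/N\le CD$, because $g\ge c/N$. On $\Omega_0$, the arguments of the divided difference in (B.3) are at least $c_1$. So (B.2) gives
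$$\mathbb E_\zeta\big[|G|\mid\mathcal G\big]\le CD\ \text{ on }\Omega_0,\qquad\mathbb E_\zeta\big[|G|\mid\mathcal G\big]\le e^{Cm}D\ \text{ everywhere}.\tag{B.5}$$
By (B.4) and Lemma B.2, the contribution of $\Omega_0^c$ is at most $\omega$ times a negligible quantity. By (2.1),
$$\mathbb E_\zeta D=\eta Q_m(hg)\le\omega\psi+Ce^{-B_1m}\eta(v).$$
Since $\omega\le C\eta(v)^{1-\delta}$, part (a) follows.

For the rest of the proof $\eta(v)\le K$, and constants may depend on $K$. In particular $c\le\omega\le C$.

*Step 3: conditioning on the spine.* Write $\mathbb E'$ and $\mathbb P'$ for conditional expectation and probability under $\tilde{\mathbb P}_\zeta$, given the whole spine. Put
$$S:=\frac1N\sum_{k=1}^{m-1}h(\check X_k).$$
For $0\le f\le Ch$, the construction of $\tilde{\mathbb P}_\zeta$ and (3.2) give
$$\mathbb E'[\gamma_k^N(f)]\le\mathbb E'[\gamma^N_{k-1}Qf]+\frac CN\,h(\check X_k)\,\mathbb E'[W_{k-1}].$$
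Taking $f=h$ shows that $\mathbb E'[W_k]\le\omega e^{CS}$ for $k<m$. Now iterate the same inequality for $f\in\{1,h\}$, using $Q_jf\le Ch$. This yields
$$\mathbb E'[\gamma^N_{m-1}Qf]\le\eta Q_mf+CSe^{CS}.$$
We have $w=\gamma^N_{m-1}Qh$, $Z_m=\gamma^N_{m-1}Q1$ and $\mathbb E'[w']=\mathbb E'[w]$. Hence
$$\mathbb E'[\xi]\le\omega+o(1)+CSe^{CS},\qquad\xi\in\{w,w',Z_m\}.\tag{B.6}$$

We also compare the spine with the stationary chain. By Lemma 2.1, uniformly in $k$,
$$\tilde{\mathbb E}_\zeta[\check v(\check X_k)]\le C,\qquad\tilde{\mathbb E}_\zeta[g(\check X_k)]\le CN^{-\delta}.$$
For $k\ge m/2$, the law of $\check X_k$ is within negligible total variation distance of $\check\pi$. For $k<m/2$, Lemma 2.1(c) gives
$$\tilde{\mathbb E}_\zeta[g(\check X_k)g(\check X_m)]\le CN^{-\delta}\psi+Ce^{-B_1m/2}.$$
Together with Lemma 2.2(a), these facts imply
$$\sum_{k=1}^{m-1-L}\tilde{\mathbb E}_\zeta[g(\check X_k)g(\check X_m)]=o(\psi),\tag{B.7}$$
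and under (H4) the sum may be extended to $k=m-1$.

*Step 4: proof of (b).* Let
$$\Xi:=\min\{1,\ |w-\omega|+|w'-\omega|+|Z_m-\omega|\}.$$
On $\Omega_0$, each $\xi\in\{w,w',Z_m\}$ is at least $\omega-o(1)$. Combine this with (B.6) and the identity $|\xi-\omega|=\xi-\omega+2(\omega-\xi)^+$. Using $\Xi\le1$ when $S>1$, we get
$$\mathbb E'[\Xi]\le C\min(S,1)+o(1)+C\,\mathbb P'(\Omega_0^c).$$
Now $\min(S,1)\le\sum_{k=1}^{m-1}g(\check X_k)$ and $\tilde{\mathbb E}_\zeta[g(\check X_m)]\le2\psi$. So (B.4), the extended form of (B.7) and Lemma B.2 give
$$\mathbb E_\zeta[D\,\Xi]=o(\psi).\tag{B.8}$$

Replacing $w,w',Z_m$ by $\omega$ in (B.3) produces the deterministic function
$$G_0:=\frac{\omega^2(h-1)^2}{N}\,F\Big[\omega,\ \omega,\ \omega\Big(1+\frac{h-1}N\Big)\Big]=N\omega^sf_s\Big(\frac{h-1}N\Big).$$
It satisfies $\mu_0(G_0)=\omega^s\ell_N(s)$. By (B.2), its divided difference is at most $CN/(N+h)$ in modulus, and so $|G_0|\le Chg$.

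Suppose that $\Xi\le c_3$, for a sufficiently small constant $c_3>0$, and evaluate $h$, $g$ and $G_0$ at $\zeta_m^1$. Since $W_m=w'+(Z_mh-w)/N$, each argument of the divided difference in $G$ is $1+O(\Xi)$ times the corresponding argument in $G_0$. By (B.1), the two divided differences have ratio $1+O(\Xi)$. Also $(Y-w)^2=\omega^2(h-1)^2+O(\Xi h^2)$. Therefore $|G-G_0|\le C\,\Xi\,hg$.

Integrate over $\zeta_m^1$ with respect to $\Phi_m=\gamma^N_{m-1}Q/Z_m$, and use $1/Z_m=1/\omega+O(\Xi)$. This gives
$$\big|\mathbb E_\zeta[G\mid\mathcal G]-\omega^{-1}\gamma^N_{m-1}Q(G_0)\big|\le C\,\Xi D.$$
The same inequality holds on $\Omega_0\cap\{\Xi>c_3\}$, because both terms on the left are then $O(D)$ by (B.5). The event $\Omega_0^c$ contributes a negligible amount, as in Step 2. Taking expectations and applying (B.8) and (2.1), we conclude that
$$\Delta=\omega^{-1}\eta Q_m(G_0)+o(\psi)=\omega^s\ell_N(s)+o(\psi).$$

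*Step 5: proof of (c).* By (B.6) and Markov's inequality, there is a constant $K'$ such that
$$\mathbb P'\big(\max(w,w',Z_m)>K'\big)\le\tfrac12\quad\text{whenever }S\le L+1.$$
Let $\Omega_1:=\Omega_0\cap\{\max(w,w',Z_m)\le K'\}$, and again evaluate $h$ and $g$ at $\zeta_m^1$.

On $\Omega_1$ we have $W_m\le K'(1+h/N)$. Restricting (B.1) to $t_1\le1/2$ and $t_2\le1/(2(1+h/N))$ shows that
$$|F[w,w',W_m]|\ge\frac{cN}{N+h}.$$
Since $Z_m\ge c_1$, we also have $(Y-w)^2\ge Y^2/2-w^2\ge ch^2-C$. Hence $|G|\ge c\,hg-C/N$ on $\Omega_1$. As $G$ has constant sign and $Z_m\le K'$ on $\Omega_1$, (B.4) and Lemma B.2 give
$$|\Delta|\ge c\,\mathbb E_\zeta[D\,;\Omega_1]-\frac CN\ge c\,\tilde{\mathbb E}_\zeta[g(\check X_m);\ S\le L+1]-\frac CN.$$

The event $\{S\le L+1\}$ occurs whenever $h(\check X_{m-k})\le N$ for $1\le k\le L$ and $\sum_{k=1}^{m-1-L}g(\check X_k)<1$. The law of $\check X_{m-L}$ is within negligible distance of $\check\pi$. So Lemma 2.2(b) and (B.7) show that the last expectation is at least $c\psi$. Finally, $1/N=o(\psi)$ because $\mu_0(h^2)=\infty$. ∎
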